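# Join Signatures for Every Similarity Predicate That Obeys Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

The tug-of-war signatures of Alon, Gibbons, Matias, and Szegedy estimate the size of an equality join to within $\epsilon\sqrt{\mathrm{SJ}(F)\,\mathrm{SJ}(G)}$, where SJ denotes self-join size. This paper asks which other join predicates admit the same guarantee. We consider arbitrary reflexive and symmetric predicates on $N$ values. Such a predicate obeys a Cauchy–Schwarz inequality up to a factor between $\sqrt\beta$ and $\beta$, where $\beta$ is the largest number of pairwise non-joining values that join a common value. For $\beta\ge2$, let $\Lambda=\max(2,\log_\beta N)^{\log_2\beta}$.

For upper bounds, we show that signatures of expected size $\Lambda^{O(1)}\epsilon^{-2}\log n$ bits give the tug-of-war guarantee for every such predicate and all relations of at most $n$ tuples. For fixed $\beta$ and $\epsilon$ this size is polylogarithmic. With polynomial overhead, signatures can be maintained under insertions. Under arbitrary deletions we obtain only a $\Lambda^{O(1)}$-factor estimate of the self-join size. All schemes consult a shared, data-independent table whose size is not counted, and we do not bound their running time. They rest on a covering theorem for graphs without large induced stars.

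For lower bounds, we show that some predicates require signatures of $\Lambda^{\Omega(1)}$ bits, provided that $\beta\ge(\log_2\log_2N)^2$ and $N$ is at least a fixed power of $\beta$. In that range, for a fixed small error and at most $N$ tuples, the worst-case signature size is therefore $\beta^{\Theta(\log\log_\beta N)}$.

## 1 Introduction

A *join signature* is a short summary of a relation, computed without knowing what the relation will be joined with. Alon, Gibbons, Matias, and Szegedy [AGMS02] showed that small signatures cannot estimate equality joins to within a small relative error. They also identified an error scale that can be attained. An equality join is never larger than the mean of the two self-joins, and a constant number of tug-of-war counters estimate it to within a small fraction of this bound.

Many joins match values that are similar rather than equal. Let $\sim$ be any reflexive and symmetric relation on a domain $D$ of $N$ values; we call it a *similarity predicate*. Relations are multisets of values. Let $|F\bowtie G|$ be the number of pairs $(u,v)\in F\times G$ with $u\sim v$, and let $\mathrm{SJ}(F)=|F\bowtie F|$. The analysis of tug-of-war treats the join size as an inner product. This fails as soon as $\sim$ is not transitive, because the matrix of the predicate is then not positive semidefinite.

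The bound of a join by its self-joins often survives, however. Let $\kappa$ be the least number such that
$$|F\bowtie G|\le\kappa\sqrt{\mathrm{SJ}(F)\,\mathrm{SJ}(G)}\qquad\text{for all }F,G.$$
Call a set of values *independent* if no two of its members join, and let $\Gamma(u)=\{v:v\sim u\}$. The *claw number* of the predicate is the largest size of an independent set contained in some $\Gamma(u)$. It is 1 for equality, at most 2 for band joins, $2^{O(d)}$ for distance joins in $\mathbb R^d$, and at most $\binom dk$ for agreement on at least $k$ of $d$ attributes.

**Fact 1.1** *A similarity predicate with claw number $\beta$ has $\sqrt\beta\le\kappa\le\beta$.*

*Proof.* For the first inequality, take $F=\{u\}$ and let $G$ be an independent subset of $\Gamma(u)$ of size $\beta$.

For the second, let $d_X(u)$ be the number of tuples of $X$ that join $u$. If the independent subsets of $X$ have size at most $\alpha$, the Caro–Wei bound [AS16] gives $\sum_{u\in X}1/d_X(u)\le\alpha$. By Cauchy–Schwarz,
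$$|X|^2\le\alpha\,\mathrm{SJ}(X).\tag{1}$$
Applying (1) to the tuples of $G$ in $\Gamma(u)$, and then Caro–Wei to the tuples of $F$ in $\Gamma(v)$, we get
$$\sum_{u\in F}\frac{d_G(u)^2}{d_F(u)}\le\beta\sum_{v\in G}d_G(v)\sum_{u\in F,\ u\sim v}\frac1{d_F(u)}\le\beta^2\,\mathrm{SJ}(G).\tag{2}$$
By Cauchy–Schwarz again, $|F\bowtie G|^2$ is at most $\mathrm{SJ}(F)$ times the left side of (2). ■

We show that this inequality alone yields signatures with the tug-of-war guarantee, and we determine their size. From now on, $\beta\ge2$ is an upper bound on the claw number, logarithms are to base 2 unless marked, and
$$\Lambda=\max(2,\log_\beta N)^{\log\beta}.$$
Note that $\beta\le\Lambda$ and $\log N\le\Lambda^2$. For fixed $\beta$, the quantity $\Lambda$ is polylogarithmic in $N$, and $\Lambda=N^{o(1)}$ whenever $\beta=N^{o(1)}$.

All relations may consult a read-only table that depends on the predicate and on shared random choices, but not on the data. It takes the place of the shared hash functions of [AGMS02]. The table can have size polynomial in $N$, and we do not count it as storage. We make no claims about running time. Relations and update sequences are fixed independently of the random choices.

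**Tracking join sizes.** For every similarity predicate, we give an unbiased estimator of $|F\bowtie G|$ with variance at most $\epsilon^2\,\mathrm{SJ}(F)\,\mathrm{SJ}(G)$. Each signature holds an expected $\Lambda^{O(1)}/\epsilon^2$ tuples (Theorem 3.1). With polynomial overhead, each relation can maintain a signature under insertions (Theorem 3.2).

**Tracking self-join sizes.** The main step is a structural result (Theorem 2.1). The joining pairs can be covered by *cells*, none containing an independent set larger than $2\beta$, so that each value lies in only $\Lambda^{O(1)}$ cells. It follows that the self-join size is within a factor $\Lambda^{O(1)}$ of an equality self-join size. Ordinary tug-of-war therefore tracks it to within such a factor under both insertions and deletions (Corollary 3.3).

**Lower bounds.** The quasi-polynomial size is necessary. If $\beta\ge(\log\log N)^2$ and $N$ is at least a fixed power of $\beta$, some predicate requires $\Lambda^{\Omega(1)}$ bits from every signature scheme (Corollary 4.3). Thus no bound polynomial in $\beta$ and $\log N$ is possible, although $O(\beta^2)$ tuples suffice when one of the two relations can be consulted at estimation time. We also prove a converse for joins that combine an equality on a sufficiently large key with a similarity predicate. These have signatures of size $N^{o(1)}$ exactly when $\kappa=N^{o(1)}$ (Theorem 4.4).

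**Related work.** Tug-of-war comes from [AMS99] and was applied to joins in [AGMS02]. For equality joins, coordinated sampling gives an alternative [EN06, CY17], and Daliri et al. [DFM+24] showed that it attains the tug-of-war guarantee. Our signature applies their threshold sampling to cells, and then samples within each cell, much as in [CY17]. The new point is that suitable cells always exist.

Rafiei and Deng [RD18] estimate join and self-join sizes for one predicate, agreement on many attributes. For unrestricted similarity functions, Liu and Zhang [LZ26] show that one-pass self-join estimation needs linear space. Gopalan et al. [GMR+25] treat arbitrary predicates in the two-party setting, with the larger error $\epsilon|F||G|$. We know of no earlier signature bound in terms of the claw number alone.

Our cells resemble the sparse covers of [AP90], with small independent sets in place of small diameter. Theorem 4.4 is analogous to the equivalence of sketching and embedding for norms [AKR15]. Gaps between simultaneous and one-way communication are known for other problems [BJKS02]. Our proofs borrow the use of matrix powers to locate poorly expanding sets [ABS10], and the density-restoring partition of [GPW17].

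**Outline.** Section 2 proves the covering theorem. Section 3 derives the signature scheme and the tracking algorithms. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Covering a Predicate by Cells

**Theorem 2.1** *For every similarity predicate on $N$ values with claw number at most $\beta$, there is a family of subsets of $D$, called cells, such that:*

1. *whenever $u\sim v$, some cell contains both $u$ and $v$;*
2. *no cell contains an independent set of more than $2\beta$ values;*
3. *each value lies in at most $\omega=O(\beta^4\Lambda^4\log^2N)=\Lambda^{O(1)}$ cells.*

The sets $\Gamma(p)$ have the first two properties, but a value may lie in very many of them. To obtain the third, we show that any weighting of the joining pairs retains a noticeable part of its norm on a single set $\Gamma(p)$. Linear programming duality then produces the cover.

### 2.1 Localizing a matrix

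Call a $D\times D$ matrix $A$ *admissible* if its entries are nonnegative and $A(u,v)=0$ unless $u\sim v$. Let $\|A\|$ be the operator norm. Let $\|A\|_q$ be the Schatten norm, that is, the $\ell_q$ norm of the singular values, so that $\|A\|_2$ is the Frobenius norm. We use Hölder's inequality: $\|AB\|_r\le\|A\|_p\|B\|_q$ when $1/r=1/p+1/q$. Norms of vectors are Euclidean.

The columns of a high power of $A^TA$ would be natural vectors on which to test $A$, but they spread far beyond any set $\Gamma(p)$. We therefore prune after each squaring. For admissible $A$, let $A^\sharp$ be the matrix $A^TA$ with its entries at non-joining pairs set to zero. Then $A^\sharp$ is symmetric and admissible. The first lemma shows that pruning costs little.

**Lemma 2.2** *If $A$ is admissible and $q\ge2$ is even, then $\|A\|_{2q}^2\le\beta\,\|A^\sharp\|_q$.*

*Proof.* For every nonnegative vector $y$ supported on some $\Gamma(u)$,
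$$\Big(\sum_vy_v\Big)^2\le\beta\sum_{v\sim v'}y_vy_{v'},$$
where the sum is over ordered pairs, including $v=v'$. For integer vectors this is (1), and the general case follows by scaling and continuity (see also [MS65]). Given a nonnegative vector $x$, apply this to $y_v=A(u,v)x_v$ and sum over $u$. With $P=A^TA$, we obtain
$$x^TPx\le\beta\,x^TA^\sharp x.$$
The matrix $X=P^{(q-2)/2}A^T$ is nonnegative, and $XX^T=P^{q-1}$. Summing the last inequality over the columns of $X$ gives
$$\|P\|_q^q=\mathrm{tr}(X^TPX)\le\beta\,\mathrm{tr}(A^\sharp P^{q-1})\le\beta\,\|A^\sharp\|_q\,\|P\|_q^{q-1}.$$
Since $\|P\|_q=\|A\|_{2q}^2$, the lemma follows. ■

**Lemma 2.3** *For every admissible $A$, there are a value $p$ and a nonnegative unit vector $x$ supported on $\Gamma(p)$ such that $\|Ax\|\ge\|A\|/(\beta\Lambda)$.*

*Proof.* Assume $A\ne0$, and let $t=\lfloor\log\max(2,\log_\beta N)\rfloor\ge1$. Then $\beta^t\le\Lambda$ and $N^{1/2^{t+1}}\le\beta$. Define
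$$A_0=A,\qquad A_{k+1}=A_k^\sharp,\qquad a_k=\|A_k\|_{2^{t+1-k}}\quad(0\le k\le t).$$
Lemma 2.2 gives $a_k^2\le\beta a_{k+1}$ for $k<t$, so every $a_k$ is positive. Multiplying these $t$ inequalities and cancelling yields
$$a_0a_1\cdots a_{t-1}\le\beta^t\,a_t/a_0.$$

Let $W=A_0A_1\cdots A_{t-1}$. The reciprocals of the exponents defining $a_0,\ldots,a_{t-1}$ sum to $\frac12-2^{-(t+1)}$. Hölder's inequality, with the identity matrix as one more factor, gives
$$\|W\|_2\le N^{1/2^{t+1}}a_0a_1\cdots a_{t-1}\le\beta\Lambda\,a_t/a_0.\tag{3}$$

Next, $A_{k+1}\le A_k^TA_k$ entry by entry, and $A_k$ is symmetric for $k\ge1$. Starting from $A_t$ and repeatedly expanding the leftmost factor, we get the entrywise bound
$$A_t\le A_0^TA_0A_1\cdots A_{t-1}=A^TW.$$
With $\langle\cdot,\cdot\rangle$ denoting the entrywise inner product, it follows that
$$a_t^2=\langle A_t,A_t\rangle\le\langle A_t,A^TW\rangle=\langle AA_t,W\rangle\le\|AA_t\|_2\,\|W\|_2.$$
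Together with (3) and $a_0\ge\|A\|$, this gives
$$\|AA_t\|_2\ge\frac{\|A\|}{\beta\Lambda}\,\|A_t\|_2.$$
Hence some nonzero column $x$ of $A_t$ has $\|Ax\|\ge\|A\|\,\|x\|/(\beta\Lambda)$. Since $A_t$ is admissible, its column $p$ is nonnegative and supported on $\Gamma(p)$. ■

### 2.2 From localization to cells

A *rectangle* is a pair $(T,S)$ of subsets of $D$ with $S\subseteq\Gamma(p)$ for some $p$. It *covers* the ordered pairs in $T\times S$, and it *touches* the values in $T\cup S$.

**Lemma 2.4** *Let $z=64\beta^2\Lambda^2$. Rectangles can be given nonnegative weights so that every ordered joining pair is covered with total weight at least 1, and every value is touched with total weight at most $z$.*

*Proof.* Charge the weight of $(T,S)$ once to each member of $T$ and once to each member of $S$. Consider the linear program that minimizes the largest total charge subject to the covering constraints. It is feasible, using singleton sets.

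The dual program has a nonnegative weighting $\mu$ of the ordered joining pairs and a nonnegative weighting $\pi$ of $D$ with $\pi(D)\le1$. It maximizes the total weight $m$ of $\mu$, subject to
$$\mu(T\times S)\le\pi(T)+\pi(S)\quad\text{for every rectangle }(T,S).\tag{4}$$
We must show that $m\le z$. Assume $m>0$, and set
$$\rho(v)=\frac1N+\pi(v)+\frac{\mu(\{v\}\times D)+\mu(D\times\{v\})}m,\qquad A(u,v)=\frac{\mu(u,v)}{\sqrt{\rho(u)\rho(v)}}.$$
The matrix $A$ is admissible. Since $\rho(D)\le4$, testing it on the vector $\sqrt\rho$ shows that $\|A\|\ge m/4$. Take $x$ from Lemma 2.3, and let $y=Ax/\|Ax\|$. Put $a_u=y_u^2/\rho(u)$ and $b_v=x_v^2/\rho(v)$. Then $\sum_u\rho(u)a_u=\sum_v\rho(v)b_v=1$, and
$$\frac m{4\beta\Lambda}\le y^TAx=\sum_{u,v}\mu(u,v)\sqrt{a_ub_v}.$$
By the choice of $\rho$,
$$\sum_{u,v}\mu(u,v)\max(a_u,b_v)\le\sum_{u,v}\mu(u,v)(a_u+b_v)\le2m.$$
For each $\theta\ge0$, the sets $\{u:a_u>\theta\}$ and $\{v:b_v>\theta\}$ form a rectangle. Integrating (4) over $\theta$ gives
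$$\sum_{u,v}\mu(u,v)\min(a_u,b_v)\le\sum_v\pi(v)(a_v+b_v)\le2.$$
By Cauchy–Schwarz, the last three displays imply $(m/4\beta\Lambda)^2\le4m$. Thus $m\le z$. ■

*Proof of Theorem 2.1.* We may assume $N\ge2$. Select each rectangle independently with probability $\min(1,3\lambda\ln N)$, where $\lambda$ is its weight. A given joining pair is left uncovered with probability at most $N^{-3}$. By the Chernoff bound, a given value is touched more than $18z\ln N$ times with probability at most $2^{-18z\ln N}\le N^{-3}$. Hence some selection covers all ordered joining pairs and touches each value at most $18z\ln N$ times.

For every ordered pair of selected rectangles $(T,S)$ and $(T',S')$, not necessarily distinct, form the cell
$$(S\cap T')\cup(S'\cap T).$$
If $u\sim v$, choose the rectangles so that $(u,v)\in T\times S$ and $(v,u)\in T'\times S'$. Their cell contains $u$ and $v$. Every cell is contained in a set $\Gamma(p)\cup\Gamma(p')$, so its independent sets have size at most $2\beta$. Finally, each member of a cell is touched by both of its rectangles, so a value lies in at most $(18z\ln N)^2$ cells. ■

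## 3 Signature Schemes for Join Size Estimation

Fix the cells of Theorem 2.1, discard the empty ones, and order the rest. There are at most $\omega N$ of them. For a cell $K$, let $f_K$ and $g_K$ be the numbers of tuples of $F$ and $G$ with values in $K$. Put $Q_F=\sum_Kf_K^2$ and $Q_G=\sum_Kg_K^2$. Then
$$\mathrm{SJ}(F)\le Q_F\le2\beta\omega\,\mathrm{SJ}(F).\tag{5}$$
The first inequality holds because every joining pair lies in a cell. For the second, apply (1) to each cell, and note that a pair lies in at most $\omega$ cells.

Let $\chi_K(u,v)=1$ if $u\sim v$ and $K$ is the first cell containing both values, and let $\chi_K(u,v)=0$ otherwise. With $J_K=\sum_{u\in F,\,v\in G}\chi_K(u,v)$, we have
$$|F\bowtie G|=\sum_KJ_K,\qquad0\le J_K\le f_Kg_K.$$
The shared table lists the cells, together with an independent uniform number $U_K\in(0,1]$ for each. Throughout this section, $0<\epsilon<1$ and $n\ge2$.

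### 3.1 The sample-cell join signature scheme

The scheme has one parameter $s$. An empty relation has an empty signature.

1. For each cell $K$, let $x_K=sf_K^2/Q_F$. The signature of $F$ stores $Q_F$ and the cells with $U_K\le x_K$.
2. With each stored cell it keeps $f_K$ and $\lceil x_K\rceil$ tuples $u_1,u_2,\ldots$, drawn independently and uniformly from the tuples of $F$ in $K$.
3. The signature of $G$ is built in the same way, with $y_K=sg_K^2/Q_G$ and tuples $v_1,v_2,\ldots$.
4. For each cell stored by both, let $z_K=\min(x_K,y_K)$ and
$$Z_K=\frac{f_Kg_K}{\min(1,z_K)}\cdot\frac1{\lceil z_K\rceil}\sum_{i=1}^{\lceil z_K\rceil}\chi_K(u_i,v_i).$$
For other cells let $Z_K=0$. The estimate is $Z=\sum_KZ_K$.

**Theorem 3.1** *Consider any similarity predicate on $N$ values with claw number at most $\beta$, and let $s=8\beta^2\omega^2/\epsilon^2$. For all relations $F$ and $G$,*
$$\mathrm E(Z)=|F\bowtie G|,\qquad\mathrm{Var}(Z)\le\epsilon^2\,\mathrm{SJ}(F)\,\mathrm{SJ}(G).$$
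*A signature holds at most $2s$ tuples in expectation. For a relation of at most $n$ tuples, its expected size is $\Lambda^{O(1)}\epsilon^{-2}\log n$ bits.*

*Proof.* Only cells with $f_Kg_K>0$ contribute. Such a cell is stored by both relations with probability $\min(1,z_K)$. Each $\chi_K(u_i,v_i)$ has mean $J_K/(f_Kg_K)$, so $\mathrm E(Z_K)=J_K$.

If $z_K\le1$, then $\mathrm E(Z_K^2)\le f_K^2g_K^2/z_K$. If $z_K>1$, then $Z_K$ is the average of at least $z_K$ independent variables in $[0,f_Kg_K]$. In both cases,
$$\mathrm{Var}(Z_K)\le\frac{f_K^2g_K^2}{z_K}\le\frac{Q_Fg_K^2+Q_Gf_K^2}s.$$
The $Z_K$ are independent, so $\mathrm{Var}(Z)\le2Q_FQ_G/s$. Now apply (5).

The expected number of stored tuples is $\sum_K\min(1,x_K)\lceil x_K\rceil\le2\sum_Kx_K=2s$. Each value, cell name, and count takes $O(\log(\omega Nn))$ bits. ■

The proof is unchanged if $\chi_K$ is multiplied by a weight in $[0,1]$ computed from the two tuples. Thus the same signatures handle further conditions chosen at estimation time, with the same additive error.

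### 3.2 Tracking algorithms

During a sequence of insertions, we do not know which cells will eventually be stored. We detect them early by scaling the counts, as in precision sampling [AKO11], and watching the largest coordinates.

We use two known sketches of an integer vector $h$ under updates. Tug-of-war estimates $\|h\|^2$ to within any fixed factor greater than 1, with probability $0.99$, from $O(1)$ counters [AMS99]. CountSketch estimates a given coordinate to within $\theta\|h\|$, with probability $1-\delta$, from $O(\theta^{-2}\log(1/\delta))$ counters [CCF04].

**Theorem 3.2** *Consider any similarity predicate on $N$ values with claw number at most $\beta$. Relations built by at most $n$ insertions each can separately maintain signatures of $(\Lambda\epsilon^{-1}\log n)^{O(1)}$ bits with the following guarantee. At any fixed time, with probability at least $0.9$, the signatures of $F$ and $G$ determine $|F\bowtie G|$ to within $\epsilon\sqrt{\mathrm{SJ}(F)\,\mathrm{SJ}(G)}$.*

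*Proof.* Let $\gamma=c\epsilon/(\beta\omega)$ for a small constant $c$, and let $s=\lceil\gamma^{-2}\rceil$. By (5), it suffices to achieve error $O(\gamma)\sqrt{Q_FQ_G}$. We describe the signature of $F$; that of $G$ is the same.

A tug-of-war sketch provides $\hat Q_F\in[Q_F,2Q_F]$ with probability $0.99$. It uses its own random choices, and we condition on such a value. Now let $x_K=sf_K^2/\hat Q_F$. Set
$$u_0=\frac1{2\omega n^2},\qquad w_K=\big\lceil\max(U_K,u_0)^{-1/2}\big\rceil,\qquad h_K=w_Kf_K,$$
where the counts are those at the time of the query. We have $\mathrm E(w_K^2)=O(\log(\omega n))$. So for a suitable $H=O(\log(\omega n))$, the bound $\|h\|^2\le HQ_F$ holds with probability $0.99$. Every positive $x_K$ is at least $u_0$. Therefore
$$U_K\le x_K\quad\Longrightarrow\quad h_K\ge f_K/\sqrt{x_K}\ge\|h\|/\sqrt{sH}.\tag{6}$$

Let $\theta=\gamma/(4\sqrt{sH})$. Maintain a CountSketch of the scaled counts with $O(\theta^{-2}\log(\omega Nn))$ counters. With probability $0.99$, it estimates every coordinate after every insertion to within $\theta\|h\|$, since the norm only grows.

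After each update of the sketch, *watch* the $\lceil\theta^{-2}\rceil$ cells with the largest estimates. For a watched cell, consider the tuples that have entered it during its current period of being watched, including the tuple that started that period. Keep their number $f'_K$, and keep $s$ independent uniform samples of them by reservoir sampling [Vit85]. All of this fits in the stated storage.

Suppose that the current scaled count of $K$ exceeds $4\theta\|h\|$. Any cell with an estimate at least as large as that of $K$ has scaled count above $2\theta\|h\|$, and there are fewer than $\theta^{-2}$ such cells. Hence $K$ is watched from then on. By (6),
$$U_K\le x_K\quad\Longrightarrow\quad(1-\gamma)f_K\le f'_K\le f_K.\tag{7}$$

Let $y_K=sg_K^2/\hat Q_G$ and $p_K=\min(1,x_K,y_K)$. Define $p'_K\le p_K$ in the same way from $f'_K$ and $g'_K$, taking these to be zero for unwatched cells. For each cell with $U_K\le p'_K$, multiply the average of $\chi_K$ over the $s$ pairs of samples by $f'_Kg'_K/p'_K$. The estimate $X'$ is the sum of these terms. We compare it with
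$$X=\sum_{K:\ U_K\le p_K}J_K/p_K.$$
As in Theorem 3.1, $X$ has mean $|F\bowtie G|$ and variance at most $4Q_FQ_G/s$.

Let $\mathcal E$ be the event that the norm bounds and the CountSketch guarantees hold for both relations. It does not depend on the reservoir samples. On $\mathcal E$, statement (7) and its analogue for $G$ leave three cases for a cell with $p_K>0$.

- If $U_K>p_K$, the cell contributes to neither sum.
- If $U_K\le(1-\gamma)^2p_K$, it contributes to both. At most $2\gamma f_Kg_K$ pairs were missed, $p'_K\ge(1-\gamma)^2p_K$, and the sample average has standard deviation at most $\gamma$. The expected absolute difference of the two terms is thus $O(\gamma)f_Kg_K/p_K$.
- Otherwise, the terms differ by $O(f_Kg_K/p_K)$. This range of $U_K$ has probability at most $2\gamma p_K$.

Consequently,
$$\mathrm E\big(|X'-X|\cdot1_{\mathcal E}\big)=O(\gamma)\sum_Kf_Kg_K=O(\gamma)\sqrt{Q_FQ_G}.$$
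The six events assumed above fail with total probability at most $0.06$. The inequalities of Markov and Chebyshev complete the proof. ■

Deletions can be recorded in a second signature. The join size is then a signed sum of four join sizes, and the error is measured against the self-join sizes of all tuples ever inserted. For unrestricted deletions we have a coarser guarantee, which depends only on the current relation.

**Corollary 3.3** *For any similarity predicate on $N$ values with claw number at most $\beta$, a constant number of counters track $\mathrm{SJ}(F)$ under insertions and deletions. At any fixed time, the estimate is within a factor $\Lambda^{O(1)}$ with probability $0.99$.*

*Proof.* Inserting or deleting $v$ changes $f_K$ by 1 for each cell containing $v$. Run tug-of-war on the vector $(f_K)$, and apply (5). ■

## 4 Lower Bounds on Signature Schemes

In this section a scheme may assign arbitrary bit strings to relations, using shared and private randomness. Call it *good* if, for every pair of relations of at most $N$ tuples each, its error is at most $\frac13\sqrt{\mathrm{SJ}(F)\,\mathrm{SJ}(G)}$ with probability at least $2/3$. Theorem 3.1 gives a good scheme with $\Lambda^{O(1)}$ bits in the worst case: take $\epsilon=1/10$, and discard any signature longer than 100 times the bound on its expected size.

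### 4.1 A predicate that needs large signatures

**Theorem 4.1** *Let $b\ge2$ and $t\ge1$ be integers, with $b^t$ sufficiently large. There is a similarity predicate with claw number at most $t(b-1)+2$ and with $\log N=O(2^t\,t\log b)$, for which every good scheme needs $\Omega(b^{t/2})$ bits.*

**The predicate.** Let $n=b^t$ and $r=\lceil30\ln n\rceil$. For every $m$, there is an 8-regular multigraph on $m^2$ vertices whose random walk has all nontrivial eigenvalues at most $0.9$ in absolute value (the Margulis–Gabber–Galil graphs; see [HLW06, Section 8]). Take $m=n^2\,3^{r2^t}$, and let $V$ be the vertex set. We need two properties.

- The $r$-step walk has nontrivial eigenvalues at most $n^{-3}$ in absolute value.
- Two independent uniform vertices are within distance $r2^t$ with probability at most $9^{r2^t}/|V|=n^{-4}$.

A value is a pair $(w,x)$, where $w\in\{0,1\}\times[b]^t$ is a word of length $t+1$ and $x\in V$. Thus $N=2n|V|$, which satisfies the stated bound. Two values with the same word always join. If the words differ and their longest common prefix has length $\ell$, the values join exactly when their vertices are within distance $r2^\ell$.

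To bound the claw number, partition $\Gamma((w,x))$ into classes. One class consists of the values with word $w$. Classify each other value by the length $\ell$ of its common prefix with $w$ and by its next letter. Two values in such a class share a prefix of length at least $\ell+1$, and their vertices are within distance $r2^{\ell+1}$, so they join. An independent set therefore meets each of the $t(b-1)+2$ classes at most once.

The hard relations will consist of $n$ random vertices and of $n$ nearby vertices in shuffled order. The next lemma shows that the walk erases any information about these vertices that is not very specific. Distances between distributions are in total variation.

**Lemma 4.2** *Let $k\le n$, and let $W$ be a random element of $V^k$. Suppose that for each nonempty $I\subseteq[k]$, every value of $W_I$ has probability at most $C(n/|V|)^{|I|}$. After an independent $r$-step walk in each coordinate, the distribution is within $\sqrt C/n^2$ of uniform.*

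*Proof.* Let $h$ be the density of $W$ with respect to the uniform measure. Write $h=\sum_Ih_I$ orthogonally, where $h_I$ depends only on the coordinates in $I$ and has mean zero in each of them. The function $h_I$ is an orthogonal projection of the density of $W_I$. That density has mean 1 and maximum at most $Cn^{|I|}$, so $\mathrm E(h_I^2)\le Cn^{|I|}$ for $I\neq\emptyset$.

The walks preserve the decomposition and multiply the norm of $h_I$ by at most $n^{-3|I|}$. The new density $h'$ therefore satisfies
$$\mathrm E\big((h'-1)^2\big)\le C\big((1+n^{-5})^n-1\big)\le2Cn^{-4}.$$
The distance from uniform is $\frac12\mathrm E|h'-1|\le\sqrt C/n^2$. ■

*Proof of Theorem 4.1.* Identify $[b]^t$ with $[n]$. For $X,Z\in V^n$, define
$$F=\{(0i,X_i):i\in[n]\},\qquad G=\{(1i,Z_i):i\in[n]\}.$$
Let $X$ be uniform. In the *independent case*, $Z$ is uniform and independent of $X$. In the *matched case*, $Y_i$ is the end of an independent $r$-step walk from $X_i$, and $Z$ is a uniformly random reordering of $Y$. In both cases $Z$ is uniform.

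Except with probability $O(n^{-2})$, both self-join sizes equal $n$, and the join size is 0 in the independent case and at least $n$ in the matched case. A good scheme thus distinguishes the cases with advantage $1/3-O(n^{-2})$. Fix its random choices so as to retain this advantage. The signatures are then $s$-bit functions $\phi(X)$ and $\psi(Z)$. We will show that in the matched case their joint distribution is within
$$\sqrt{s(s+1)/n}+O(1/n)\tag{8}$$
of the product of its marginals. That product is their distribution in the independent case, so $s=\Omega(\sqrt n)$ will follow.

*Step 1: refining the first signature.* Following [GPW17], we split each class $\phi^{-1}(a)$ into pieces. Let $R$ be the part of the class not yet assigned. Choose a maximal $J\subseteq[n]$ for which some value $x_J$ is taken by at least a $(2/|V|)^{|J|}$ fraction of $R$; the empty set has this property. Make $\{X\in R:X_J=x_J\}$ a piece, and repeat.

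By maximality, for every nonempty $I$ disjoint from $J$, each value of $X_I$ has probability less than $(2/|V|)^{|I|}$ within the piece.

The piece has at most $|V|^{n-|J|}$ members, so $|R|\le2^{-|J|}|V|^n$ at the moment it is formed. Within one class, the pieces with $|J|\ge k$ therefore have total probability at most $2^{-k}$. Let $P$ be the piece containing $X$, and from now on let $J$ be its set of fixed coordinates. Then $\mathrm{Prob}(|J|\ge k)\le2^{s-k}$, and so
$$\mathrm E|J|\le s+1.$$

*Step 2: the other coordinates.* Given $P$, the vectors $Y_J$ and $Y_{[n]\setminus J}$ are independent, because $X_J$ is fixed. By Lemma 4.2 with $C=1$, the second is within $n^{-2}$ of uniform.

Let $W$ be the list of entries of $Y_J$, in order of their indices. Form $Z'$ by placing $W$ at a uniformly random ordered list $I$ of $|J|$ distinct positions, and filling the other positions with independent uniform vertices. Then $(P,Z)$ is within $n^{-2}$ of $(P,Z')$. Moreover, $P$ and $Z'$ are conditionally independent given $W$.

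*Step 3: the fixed coordinates.* Let $p_k=\mathrm{Prob}(|J|=k)$, and condition on $|J|=k$, but not on $P$. If $j$ specified entries of the list $X_J$ take specified values, then $X$ contains those values as a subsequence. This has conditional probability at most $(n/|V|)^j/p_k$.

By Lemma 4.2, the conditional distribution of $W$ is within $n^{-2}/\sqrt{p_k}$ of uniform on $V^k$. Let $W^*$ be a list that has length $k$ with probability $p_k$ and is uniform given its length. The distance between $W$ and $W^*$ is at most $n^{-2}\sum_k\sqrt{p_k}=O(1/n)$.

*Step 4: the second signature.* Form $Z^*$ from $W^*$ as $Z'$ was formed from $W$. Then $Z^*$ is uniform and independent of $I$, and $W^*=Z^*_I$. Write $M=\psi(Z^*)$. Given $|I|=k$, each position belongs to $I$ with probability $k/n$, so Shearer's entropy inequality [AS16] gives
$$\mathrm H(Z^*_I\mid M,I)\ge\frac kn\,\mathrm H(Z^*\mid M)\ge k\log|V|-\frac{ks}n.$$
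Averaging over $k$, the mutual information between $M$ and $(I,Z^*_I)$ is at most $s(s+1)/n$. By Pinsker's inequality, $(W^*,M)$ is within $\sqrt{s(s+1)/n}$ of the product of its marginals.

Let $\nu$ be the distribution of $\psi$ on a uniform input. By Step 3, the pair $(W,\psi(Z'))$ is within the distance (8) of the product of the distribution of $W$ with $\nu$. Generating $P$ from its conditional distribution given $W$ cannot increase this distance. By Step 2, the pair $(P,\psi(Z))$ is therefore within the distance (8) of the product of the distribution of $P$ with $\nu$. Since $P$ determines $\phi(X)$, the proof is complete. ■

**Corollary 4.3** *There is a constant $C$ such that the following holds whenever $\beta\ge\max(2,(\log\log N)^2)$ and $N\ge\beta^C$. Over similarity predicates on $N$ values with claw number at most $\beta$, the worst-case size of an optimal good scheme is*
$$\Lambda^{\Theta(1)}=\beta^{\Theta(\log\log_\beta N)}\ \text{bits}.$$

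*Proof.* Only the lower bound remains. Let $L=\log_\beta N\ge C$, $t=\lfloor\frac12\log L\rfloor$, and $b=\lfloor\sqrt\beta\rfloor$. For large $C$ we have $\beta\ge4$, so $b\ge2$. Since $t\le\sqrt\beta/2$, the predicate of Theorem 4.1 has claw number at most $\beta/2+2\le\beta$. The logarithm of its domain size is $O(\sqrt L\,\log L\,\log\beta)$, which is at most $L\log\beta=\log N$ for large $C$. Pad the domain with values that join only themselves. Finally, $b^{t/2}=\Lambda^{\Omega(1)}$. ■

**A remark on index lookups.** In [AGMS02], signatures are contrasted with methods that sample one relation and look up matches in the other. Suppose that we sample a tuple $u\in F$ with probability $d_F(u)/\mathrm{SJ}(F)$, and obtain $d_G(u)$ at estimation time. The estimator $\mathrm{SJ}(F)\,d_G(u)/d_F(u)$ is unbiased, and by (2) its variance is at most $\beta^2\,\mathrm{SJ}(F)\,\mathrm{SJ}(G)$. So $O(\beta^2)$ stored tuples suffice for any $N$. The quasi-polynomial cost in Corollary 4.3 arises only when both relations must be summarized.

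### 4.2 Joins with an equality condition

Call a similarity predicate *keyed* if its values are pairs $(i,u)$, where $(i,u)$ and $(j,v)$ join exactly when $i=j$ and $u\sim_0v$. Here $\sim_0$ is any similarity predicate, and we require at least as many keys $i$ as its claw number. For these joins, an approximate Cauchy–Schwarz inequality is necessary as well as sufficient.

**Theorem 4.4** *For a family of keyed predicates with $N\to\infty$, and relations of at most $N$ tuples, the following are equivalent.*

1. *$\kappa=N^{o(1)}$.*
2. *There are good signature schemes with $N^{o(1)}$ bits.*
3. *The self-join size can be tracked under insertions and deletions in $N^{o(1)}$ bits, to within a factor $N^{o(1)}$, with probability at least $2/3$ at any fixed time.*

*Proof.* By Fact 1.1, statement 1 says that the claw number is $N^{o(1)}$. In that case $\Lambda=N^{o(1)}$, and statements 2 and 3 follow from Theorem 3.1 and Corollary 3.3.

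For the converses, let $\beta$ be the exact claw number, which we may assume is at least 2. Fix a value $c$ of $\sim_0$ and an independent set $L\subseteq\Gamma(c)$ of size $\beta$. We reduce from indexing. If one party holds $a\in\{0,1\}^k$ and another holds $i\in[k]$, a message from which the second learns $a_i$ with probability $2/3$ needs $\Omega(k)$ bits, even with shared randomness [KNR99]. Let
$$F=\{(j,c):a_j=1\},\qquad G=\{(i,v):v\in L\}.$$

With $k=\beta$, both self-join sizes are at most $\beta$, and $|F\bowtie G|=\beta a_i$. A good signature of $F$ thus reveals $a_i$, so it has $\Omega(\beta)$ bits. Hence statement 2 implies statement 1.

Now suppose that a tracking algorithm has approximation factor $\alpha$. Let $q=\lfloor\alpha^2\rfloor+1$ and $k=\lfloor\beta/q^2\rfloor$. Insert $q$ copies of $F$ and then $G$, for a total of at most $2\beta\le N$ tuples. The self-join size is at most $2\beta$ if $a_i=0$, and at least $2q\beta$ if $a_i=1$. The memory contents before the insertion of $G$ therefore reveal $a_i$, and must have $\Omega(k)$ bits. Hence statement 3 also implies $\beta=N^{o(1)}$. ■

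## 5 Conclusions

The guarantee of the tug-of-war join signature does not require an equality predicate, or even an inner product. For a reflexive and symmetric predicate on a finite domain, it is enough that joins be bounded by self-joins up to a modest factor. Given a shared table of cells, signatures of size polynomial in $\Lambda$, $1/\epsilon$, and $\log n$ then exist and can be maintained under insertions. In the range of Corollary 4.3, a polynomial dependence on $\Lambda$ is unavoidable.

Three questions remain. First, for fixed $\beta$, can the number of stored tuples be made independent of $N$? Second, does a fixed claw number allow relative error $\epsilon$ for self-joins in polylogarithmic storage under unrestricted deletions? Corollary 3.3 gives only a polylogarithmic factor. Third, for which predicates can the cells containing a value be computed quickly, without a stored table?
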